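# Linear-Quadratic Control on Graphs: The Price of Certainty Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon linear-quadratic control when one directed acyclic graph describes both the coupling of the dynamics and the sharing of measurements. The disturbances have finite variance but need not be Gaussian. A certainty-equivalent controller applies gains that do not depend on the noise to estimates that do not depend on the cost. To each node $j$ we attach a number $\delta_j$, the maximal correlation between what $j$ knows beyond its ancestors and what its non-descendants eventually learn. Conditional means give an optimal controller for all plants and costs on a given information structure if and only if every $\delta_j$ is zero. Otherwise their worst-case cost ratio is infinite. Nevertheless, if every $\delta_j<1$, a different estimator comes within the factor $\prod_j(1-\delta_j^2)^{-1}$ of the optimum for all plants and costs at once. For multitrees with local costs and independent branches, the product runs over a single path, and it is the best possible bound in terms of the $\delta_j$. Repeating the separated design converges geometrically to the optimal cost.

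## 1 Introduction

In centralized linear-quadratic control, estimation and control are separate design tasks. The gains are computed as if there were no noise, the estimates are conditional means, and the combination is optimal for every noise distribution [2, 3, 4].

Decentralization destroys this separation even in the mildest cases. Nayyar and Lessard [1] showed that on a multitree, with Gaussian noise and suitably sparse costs and covariances, optimal actions are still linear in conditional means. However, the gains depend on the noise, the filters depend on the gains, and the argument relies on Gaussianity. In their hierarchy of problem classes, certainty equivalence and separation belong to the centralized class alone. This leaves two questions.

- **Q1.** For which information structures is certainty equivalence exact, when nothing is assumed about the noise distribution?
- **Q2.** When it is not exact, can estimation and control still be designed separately, and at what loss?

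We address both questions for finite-horizon systems on an arbitrary directed acyclic graph (DAG). The answers involve one number per node, its *leakage* $\delta_j\in[0,1]$. For two players $1\to2$, the leakage measures how well the private data of player 2 predicts the later measurements of player 1.

Conditional means are optimal for all plants and costs exactly when there is no leakage. With any leakage at all, they can be worse than optimal by an unbounded factor. The fault lies with the conditional mean, and separation itself survives. For two players with leakage $\delta<1$, the best cost-independent estimator has worst-case cost ratio exactly
$$\frac1{1-\delta^2}.$$
On larger graphs the product of these factors is an upper bound, and for multitrees we find the best bound that the leakages allow. The horizon, the dimensions and the noise distribution enter only through the leakages.

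### 1.1 Prior work

Witsenhausen [5] raised the question of separation under general information patterns. The systems considered here are partially nested, so they reduce to static teams [6]. Their known solutions fall into two groups.

1. *Separation holds.* Independent Riccati equations give the optimal gains for state feedback with independent noise [7, 8], for two players with partial output feedback or another separability property [9, 10], and for dynamically decoupled systems [11]. Shah and Parrilo [12] described the resulting architecture by Möbius inversion. The closest result without Gaussianity is due to Afshari and Mahajan [13], who treat a fully observed major agent and partially observed minor agents.

2. *Separation fails.* Under output feedback the estimation and control gains are coupled. This is so for two players [14], chains [15] and multitrees [1]. A dynamic program for a further class of partially nested Gaussian problems appears in [16].

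We know of no earlier necessary and sufficient condition for certainty equivalence on graphs with general noise, and of no sharp bound on the loss from separation.

Zero leakage is a form of Granger non-causality [17], and it is related to the commutation condition of Cairoli and Walsh [18]. Our proofs borrow three ideas. Lemma 1 is a variant of Arveson's corona theorem for nests [19], proved by the indefinite-metric method of Ball and Helton [20]. Lemma 2 is a completion argument in the spirit of Parrott [21]. The comparison of two least-squares problems by the Kantorovich inequality, and the associated iteration, are standard in preconditioning [22].

### 1.2 Organization

Section 2 gives the model and defines certainty-equivalent controllers. Section 3 states the results and gives examples. The proofs occupy Sections 4 and 5 and the appendix. Section 6 concludes.

## 2 Preliminaries

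### 2.1 Basic notation

Time runs over $t=0,\dots,T$. Let $\mathcal H$ be the Hilbert space of real, zero-mean, square-integrable random variables, with $\langle f,g\rangle=\mathbb E fg$. The orthogonal projection onto a closed subspace $V$ is $P_V$, and $Y\ominus X$ is the orthogonal complement of $X$ in $Y$. Linear maps on $\mathcal H$ act entrywise on random vectors, so they commute with deterministic matrices. For a random vector $z$ we write $\|z\|^2=\mathbb E|z|^2$.

### 2.2 Graphs

The DAG has nodes $\mathcal V=\{1,\dots,n\}$, numbered in topological order. As in [1], $i^\uparrow$ and $i^\downarrow$ are the ancestors and descendants of $i$, both including $i$, and $i^{\upuparrows}=i^\uparrow\setminus\{i\}$. The *parents* of $i$ are its immediate predecessors in the transitive reduction. A set of nodes is *ancestral* if it contains the ancestors of its members.

The graph is a *multitree* if no two nodes that are not joined by a directed path have both a common ancestor and a common descendant. In a multitree, the sets $p^\uparrow$ for the parents $p$ of $i$ partition $i^{\upuparrows}$.

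### 2.3 System model

The subsystems obey
$$x^i_{t+1}=\sum_{j\in i^\uparrow}\big(A^{ij}_tx^j_t+B^{ij}_tu^j_t\big)+w^i_t,\qquad y^i_t=\sum_{j\in i^\uparrow}C^{ij}_tx^j_t+v^i_t. \tag{1}$$
The entries of $x_0$ and $w$ lie in $\mathcal H$. Apart from this, the joint law of $(x_0,w,v)$ is arbitrary. Controller $i$ chooses a square-integrable $u^i_t$ as a measurable function of $y^{i^\uparrow}_{0:t}$ and $u^{i^\uparrow}_{0:t-1}$.

Let $\eta$ be the measurements obtained when $u=0$, and let $\mathcal F^i_t=\sigma(\eta^{i^\uparrow}_{0:t})$. The difference $y^i_t-\eta^i_t$ is a linear function of $u^{i^\uparrow}_{0:t-1}$. By induction on $t$, the data of controller $i$ therefore generate $\mathcal F^i_t$ under every strategy.

We call the family $(\mathcal F^i_t)$ the *information structure*. A *problem* on it is a choice of $A$, $B$, $x_0$, $w$ and a cost. Every such problem has the form (1), with $C=0$ and $v=\eta$.

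The cost is a sum of terms indexed by a family $\mathcal C$ of ancestral sets, called *scopes*. For $S\in\mathcal C$, the stacked trajectory $(x^S_t,u^S_t)_{t=0}^T$ equals $\xi^S+L^Su$. Here $\xi^S$ is the trajectory under zero input, and the deterministic matrix $L^S$ involves only the inputs of nodes in $S$. The cost is
$$J(u)=\sum_{S\in\mathcal C}\mathbb E\sum_{t=0}^T\left|M^S_t\begin{bmatrix}x^S_t\\u^S_t\end{bmatrix}\right|^2=\sum_{S\in\mathcal C}\big\|M^S(\xi^S+L^Su)\big\|^2 . \tag{2}$$

Let $H^i_t$ be the space of $\mathcal F^i_t$-measurable elements of $\mathcal H$. Subtracting its mean from $u$ cannot increase (2). We therefore call $u$ *admissible* if the entries of each $u^i_t$ lie in $H^i_t$. The infimum of $J$ over admissible inputs is $J^*$. Nonlinear strategies are included.

### 2.4 Assumptions

We assume that one of the following holds.

**(A)** The graph and the information structure are arbitrary, and $\mathcal C=\{\mathcal V\}$. Thus every positive semidefinite quadratic stage cost is allowed.

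**(B)** The graph is a multitree, $\mathcal C=\{k^\uparrow:k\in\mathcal V\}$, and the measurement sequences $\eta$ of any two disjoint ancestral sets are independent.

Assumption (B) is a distribution-free form of Assumptions A1 and A2 of [1], with the slightly stronger requirement that the cost be a sum of local squares.

### 2.5 Certainty-equivalent controllers

Suppose node $j$ revises its estimate of the uncontrolled trajectory at time $t$. From then on the revision is known to all descendants of $j$. A certainty-equivalent controller lets them respond as they would to a known disturbance, and it adds up the responses.

**Definition 1 (gains).** Let $\mathcal U^{jt}$ be the space of deterministic input sequences $\nu$ with $\nu^i_\tau=0$ unless $i\in j^\downarrow$ and $\tau\ge t$. Given deterministic trajectories $\sigma=(\sigma^S)_{S\ni j}$, let $K^{jt}\sigma$ be the least-norm minimizer of
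$$\sum_{S\ni j}|M^S(\sigma^S+L^S\nu)|^2\quad\text{over }\nu\in\mathcal U^{jt}.$$

The matrix $K^{jt}$ depends only on $A$, $B$ and the cost. Since scopes are ancestral, $L^S\nu=0$ whenever $\nu\in\mathcal U^{jt}$ and $j\notin S$.

**Definition 2 (estimators).** An *estimator* $E$ is a family of linear maps $E^{jt,S}:\mathcal H\to H^j_t$, indexed by $t$ and $j\in S\in\mathcal C$. Its *certainty-equivalent controller* is the admissible input
$$u_E=\sum_{j,t}K^{jt}\big(E^{jt,S}\xi^S\big)_{S\ni j}. \tag{3}$$
The *conditional-mean estimator* does not depend on $S$. It is defined recursively by
$$\sum_{l\in j^\uparrow}\sum_{\tau\le t}E^{l\tau}f=\mathbb E(f\mid\mathcal F^j_t). \tag{4}$$

With conditional means, (3) is the classical certainty-equivalent controller when $n=1$. On a graph it follows the architecture of [7, 12].

**Definition 3 (price).** The *price* of $E$ is the least $p\ge1$ such that $J(u_E)\le pJ^*$ for every problem on the information structure. It is infinite if there is no such $p$.

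## 3 Main results and examples

> **Problem 1.** Given an information structure satisfying (A) or (B), find the infimum $p^*$ of the prices of all estimators, and decide when conditional means have price one.

Let $\bar H^j_t$ be the closed span of the spaces $H^l_t$ with $l\in j^{\upuparrows}$. Then
$$N^j_t=H^j_t\ominus\bar H^j_t$$
is what node $j$ knows at time $t$ beyond its ancestors. Put $\Lambda^j=\mathcal V\setminus j^\downarrow$ under (A), and $\Lambda^j=j^{\upuparrows}$ under (B). Let $V^j$ be the closed span of the spaces $H^l_T$ with $l\in\Lambda^j$.

**Definition 4 (leakage).** The leakage of node $j$ is
$$\delta_j=\max_t\ \sup\{\|P_{V^j}f\|:\ f\in N^j_t,\ \|f\|\le1\}.$$
We also set
$$D=\prod_{j\in\mathcal V}\frac1{1-\delta_j^2}\ \text{ under (A)},\qquad D=\max_{\text{directed paths }\pi}\ \prod_{j\in\pi}\frac1{1-\delta_j^2}\ \text{ under (B)}.$$

The first result answers Q1.

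**Theorem 1 (Exact certainty equivalence).** *Assume (A) or (B). If every $\delta_j=0$, the controller (3) with conditional means is optimal for every problem. If some $\delta_j>0$, there is a problem with positive definite input weights and $J^*=0$ on which this controller has positive cost. In that case no estimator has price one.*

When there is no leakage, the controller takes a familiar form.

**Corollary 1.** *Assume (A) or (B), and suppose every $\delta_j=0$. Suppose also that the input weights are positive definite and that $\mathbb E(w_\tau\mid\mathcal F^i_t)=0$ for all $i$ and all $\tau\ge t$. Let $R^j$ be the union of the scopes containing $j$. Let $\Phi^j_t$ be the Riccati feedback gain of the deterministic plant on $R^j$, with the inputs of $j^\downarrow$ and the cost terms $S\ni j$. Then the optimal input is*
$$u^i_t=\sum_{j\in i^\uparrow}\big(\Phi^j_t\,(\zeta^j_t)^{R^j}\big)^i,\qquad\text{where}\quad\sum_{l\in j^\uparrow}\zeta^l_t=\mathbb E(x_t\mid\mathcal F^j_t). \tag{5}$$

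As in [1, Theorem 1], each action is linear in the state estimates of the node's ancestors. Here the noise need not be Gaussian, and the gains come from $n$ uncoupled Riccati recursions.

The main result answers Q2.

**Theorem 2 (Price of certainty equivalence).** *Assume (A) or (B).*

*(a) If every $\delta_j<1$, there is an estimator $E$, depending only on the information structure, such that $J(u_E)\le DJ^*$ for every problem.*

*(b) Every estimator has price at least $\max_j(1-\delta_j^2)^{-1}$. In particular, $p^*$ is finite if and only if every $\delta_j<1$.*

*(c) Fix a multitree, a horizon $T\ge1$, and numbers $d_j\in[0,1)$ that vanish at the roots. Among information structures satisfying (B) with $\delta_j\le d_j$ for all $j$, the largest value of $p^*$ is exactly*
$$\max_\pi\prod_{j\in\pi}\frac1{1-d_j^2}.$$
*It is attained by a Gaussian structure. On a chain, the same structure has $p^*=D$ under (A).*

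The remaining loss can be removed by applying the same gains repeatedly.

**Theorem 3 (Refinement).** *Assume (A) or (B), and suppose every $\delta_j<1$. There are linear maps $F^{jt}:\mathcal H\to H^j_t$, depending only on the information structure, with the following property. Start from the controller $u^{(0)}=u_E$ of Theorem 2(a), and set*
$$u^{(k+1)}=u^{(k)}+\sum_{j,t}K^{jt}\big(F^{jt}(\xi^S+L^Su^{(k)})\big)_{S\ni j}. \tag{6}$$
*Then, for every problem, $J^*$ is attained and*
$$J(u^{(k)})\le\Big[1+(D-1)(1-1/D)^k\Big]J^*.$$

Thus about $D\log(D/\varepsilon)$ rounds of noise-independent control and cost-independent estimation give relative error $\varepsilon$, however ill-conditioned the plant and cost are.

**Example 1 (Centralized case).** If $n=1$, then $V^1=\{0\}$ and $\delta_1=0$. Theorem 1 is then the classical certainty equivalence theorem.

**Example 2 (No leakage).** Assume (A), and suppose each set $j^\uparrow\cap l^\uparrow$ is empty or of the form $m^\uparrow$. This can always be arranged by adding nodes that have no state, input or sensor. Suppose there are independent processes $\omega^1,\dots,\omega^n$ such that $\mathcal F^i_t\subseteq\sigma(\omega^{i^\uparrow}_{0:t})$, with equality when $i$ is not a leaf.

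Take $f\in N^j_t$ and $l\notin j^\downarrow$. If $j$ and $l$ have no common ancestor, then $f$ is independent of $\mathcal F^l_T$. Otherwise $m\in j^{\upuparrows}$, and $\mathbb E(f\mid\omega^{l^\uparrow}_{0:T})=\mathbb E(f\mid\mathcal F^m_t)=0$. Hence every $\delta_j=0$.

With noise independent across nodes, this covers state feedback at all non-leaf nodes with arbitrary sensors at the leaves. It also covers decoupled dynamics with local output feedback. These are finite-horizon, distribution-free versions of the cases in [7, 9, 11, 13].

**Example 3 (Two players).** For the graph $1\to2$ we have $\delta_1=0$. Theorem 2 gives $p^*=1/(1-\delta_2^2)$ for every information structure.

To see what happens, let $f$ and $g$ be unit Gaussians with correlation $\delta\in(0,1)$. Player 2 observes $f$ at time 0, and player 1 observes $g$ at time 1. The cost $\mathbb E[(u^2_0+u^1_1-g)^2+(u^2_0)^2]$ has optimum zero, because player 1 can cancel $g$ alone. With conditional means, player 2 nevertheless reacts to its forecast $\delta f$ of $g$, and the cost is positive.

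The estimator of Theorem 2 has player 2 estimate $g$ by zero at time 0. It pays for this restraint when the cost is $\mathbb E(u^2_0-g)^2$, where it achieves $1$ in place of $1-\delta^2$.

**Example 4 (Broadcast graphs and a five-node graph).** Under (B), roots have no leakage. If every directed path has at most one edge, the two bounds in Theorem 2 therefore agree, and $p^*=\max_j(1-\delta_j^2)^{-1}$. This includes both broadcast architectures of [1]. For the graph of [1, Figure 1], with edges $1\to3$, $2\to3$, $2\to4$ and $3\to5$,
$$D=\max\Big\{\frac1{(1-\delta_3^2)(1-\delta_5^2)},\ \frac1{1-\delta_4^2}\Big\}.$$

The following conditions keep the leakage away from one on every horizon.

**Proposition 1.** *Assume (B), fix $j$ and $\beta\in(0,1]$, and let $\mathcal G_t=\sigma(\eta^{j^{\upuparrows}}_{0:t})$. Then $(1-\delta_j^2)^{-1}\le1/\beta$ in each of the following cases.*

*(i) The vectors $x_0,(w_0,v_0),(w_1,v_1),\dots$ are independent and Gaussian, and for all $t<T$,*
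$$\operatorname{Cov}\big(x^{j^{\upuparrows}}_{t+1}\mid\mathcal F^j_t\big)\succeq\beta\operatorname{Cov}\big(x^{j^{\upuparrows}}_{t+1}\mid\mathcal G_t\big).$$

*(ii) For each $t<T$ there is an event of probability $\beta$, independent of $\mathcal F^j_t$, such that $\mathcal G_T$ and $\mathcal F^j_t$ are conditionally independent given this event and $\mathcal G_t$.*

In case (i), the factor contributed by node $j$ is at most the factor by which its sensor shrinks the Kalman error covariance of the upstream state. Case (ii) allows any distribution, and it describes an upstream source that occasionally resets. The proof is in the appendix.

## 4 Proof preliminaries

### 4.1 Proof outline

If the information split into orthogonal pieces, one for each node and time, the cost would split in the same way and (3) would be optimal. In general the spaces $N^j_t$ neither increase with $t$ nor are orthogonal across nodes. We repair this in three steps.

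**Step 1.** We tilt the spaces $N^j_t$ so that they increase with $t$. Their angle to $V^j$ does not deteriorate, which is why the horizon does not appear in the bound.

**Step 2.** We construct a new inner product that makes the tilted spaces orthogonal and stays close to the true one.

**Step 3.** We show that (3) is exactly optimal for the new inner product, and we compare the two least-squares problems.

### 4.2 Increasing complements

**Lemma 1.** *Let $X_t\subseteq Y_t$, $0\le t\le T$, be two increasing families of closed subspaces. Let $V\supseteq X_T$ be closed, and let $0\le\delta<1$. Suppose that $\|P_Vf\|\le\delta\|f\|$ for all $t$ and all $f\in Y_t\ominus X_t$. Then there is an increasing family of closed subspaces $W_t$ such that*
$$Y_t=X_t+W_t\ \text{ for all }t,\qquad\|P_Vw\|\le\delta\|w\|\ \text{ for all }w\in W_T.$$

**Proof.** Let $[f,g]=\delta^2\langle f,g\rangle-\langle P_Vf,P_Vg\rangle$ and $N_t=Y_t\ominus X_t$. We need the form $[\cdot,\cdot]$ to be nonnegative on $W_T$. By hypothesis it is nonnegative on $N_t$. Since $X_t\subseteq V$, for $f\in N_t$ and $x\in X_t$ we have
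$$[f+x,f+x]=[f,f]-(1-\delta^2)\|x\|^2. \tag{7}$$

Set $W_{-1}=\{0\}$. Suppose that $W_{t-1}\subseteq Y_t$ has been constructed and that the form is nonnegative on it. By (7), an element $f+x$ of $W_{t-1}$ is determined by $f$. Thus $W_{t-1}$ is the graph of a linear map $\Theta$ from a subspace of $N_t$ into $X_t$, and
$$(1-\delta^2)\|\Theta f\|^2\le[f,f]. \tag{8}$$

The form is a semi-inner product on $N_t$. Factor out its null vectors and complete the quotient. By (8), $\Theta$ defines a bounded map on a subspace of the resulting Hilbert space. Extend it by continuity to the closure of that subspace, and by zero to the orthogonal complement. This extends $\Theta$ to all of $N_t$ and preserves (8).

Let $W_t=\{f+\Theta f:f\in N_t\}$. Since $[f,f]\le\|f\|^2$, the map $\Theta$ is bounded, so $W_t$ is closed. It contains $W_{t-1}$ and satisfies $Y_t=X_t+W_t$. The form is nonnegative on it by (7) and (8). ∎

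### 4.3 Choosing the inner product

**Lemma 2.** *Let $U$ and $W$ be closed subspaces with $\|P_Uw\|\le\delta\|w\|$ on $W$, where $0\le\delta<1$. Let $|\cdot|_*$ be a Hilbert norm on $U$ such that*
$$(1-q)|f|_*^2\le\|f\|^2\le(1+q)|f|_*^2,\qquad0\le q<1.$$
*Define $r\ge0$ by $1-r^2=(1-q^2)(1-\delta^2)$. Then $W$ has a Hilbert norm $|\cdot|_*$ such that, for all $f\in U$ and $w\in W$,*
$$(1-r)\big(|f|_*^2+|w|_*^2\big)\le\|f+w\|^2\le(1+r)\big(|f|_*^2+|w|_*^2\big). \tag{9}$$

**Proof.** If $\delta=0$, use the original norm on $W$. Otherwise $r>q$. Put $a=1+r$ and $b=1-r$. Let $G$ be the restriction of $P_U$ to $W$, so that $\|G\|\le\delta$.

Write $|f|_*^2=\langle Yf,f\rangle$. The spectrum of $Y^{-1}$ lies in $[1-q,1+q]$, so $aY-I$ and $I-bY$ are positive and invertible. We seek a self-adjoint $X$ with $|w|_*^2=\langle Xw,w\rangle$. The inequalities (9) say that
$$\begin{bmatrix}aY-I&-G\\-G^*&aX-I\end{bmatrix}\succeq0,\qquad\begin{bmatrix}I-bY&G\\G^*&I-bX\end{bmatrix}\succeq0.$$
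By Schur complements, these are equivalent to
$$\frac{I+G^*(aY-I)^{-1}G}{a}\preceq X\preceq\frac{I-G^*(I-bY)^{-1}G}{b}.$$

Take $X$ to be the left side, which is positive and invertible. It remains to show that $G^*\Psi G\preceq(1/b-1/a)I$, where
$$\Psi=\tfrac1a(aY-I)^{-1}+\tfrac1b(I-bY)^{-1}.$$
Let $\lambda$ be a point of the spectrum of $Y^{-1}$. Since $a+b=2$, the corresponding value of $\Psi$ is
$$\frac{\lambda}{a(a-\lambda)}+\frac{\lambda}{b(\lambda-b)}=\Big(\frac1b-\frac1a\Big)\Big(1-\frac{ab}{\lambda(2-\lambda)}\Big)^{-1}.$$
We have $\lambda(2-\lambda)\ge1-q^2$ and $ab=(1-q^2)(1-\delta^2)$. Hence $\Psi\preceq(1/b-1/a)\delta^{-2}I$, and the claim follows from $\|G\|\le\delta$. ∎

### 4.4 Decomposing the information

**Lemma 3.** *Suppose every $\delta_j<1$, and let $q=\sqrt{1-1/D}$. There are closed subspaces $Z^{jt}\subseteq H^j_t$, each with a Hilbert norm $|\cdot|_*$, such that*
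$$H^i_t=\sum_{j\in i^\uparrow}\sum_{\tau\le t}Z^{j\tau}. \tag{10}$$
*Moreover, for every scope $S$ and all $z^{jt}\in Z^{jt}$,*
$$(1-q)\sum_{j\in S,\,t}|z^{jt}|_*^2\le\Big\|\sum_{j\in S,\,t}z^{jt}\Big\|^2\le(1+q)\sum_{j\in S,\,t}|z^{jt}|_*^2. \tag{11}$$

**Proof.** For each $j$, apply Lemma 1 to $\bar H^j_t\subseteq H^j_t$ and $V^j$. This gives increasing spaces $W^j_t$ with $H^j_t=\bar H^j_t+W^j_t$.

We choose norms on the spaces $W^j_T$ in the order $j=1,\dots,n$. Call a set of nodes *$r$-balanced* if
$$(1-r)\sum_l|w^l|_*^2\le\Big\|\sum_lw^l\Big\|^2\le(1+r)\sum_l|w^l|_*^2$$
for all $w^l\in W^l_T$, with $l$ ranging over the set. If $r<1$, any sum of closed subspaces of these $W^l_T$ is direct and closed.

Under (A), suppose $\{1,\dots,j-1\}$ is $q_{j-1}$-balanced, starting from $q_0=0$. These nodes belong to $\Lambda^j$, so $U=\sum_{l<j}W^l_T$ lies in $V^j$. Lemma 2 gives a norm on $W^j_T$ that makes $\{1,\dots,j\}$ $q_j$-balanced, with $1-q_j^2=(1-q_{j-1}^2)(1-\delta_j^2)$. Hence $\mathcal V$ is $q$-balanced.

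Under (B), suppose $p^\uparrow$ is $q_p$-balanced for each parent $p$ of $j$. These ancestral sets partition $j^{\upuparrows}$, and the corresponding sums are orthogonal by independence. So $j^{\upuparrows}$ is $(\max_pq_p)$-balanced, where the maximum is zero for a root. The sum of its spaces $W^l_T$ lies in $V^j$. Lemma 2 makes $j^\uparrow$ $q_j$-balanced, with
$$1-q_j^2=(1-\delta_j^2)\big(1-\max_pq_p^2\big).$$
It follows that $(1-q_j^2)^{-1}$ is a product along a directed path ending at $j$. Hence $q_j\le q$, and every scope is $q$-balanced.

In both cases, induction on $i$ gives $H^i_t=\sum_{j\in i^\uparrow}W^j_t$. Indeed, $\bar H^i_t$ is the closure of $\sum_{j\in i^{\upuparrows}}W^j_t$, and this sum is already closed.

Finally, let $Z^{jt}$ be the orthogonal complement of $W^j_{t-1}$ in $W^j_t$ with respect to the new norm. Then (10) and (11) hold. ∎

## 5 Proof of main results

### 5.1 The upper bound: Theorem 2(a)

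For a scope $S$, let $H^S=\sum_{j\in S,\,t}Z^{jt}$. By (11), this sum is direct and closed. Give it the inner product $(\cdot,\cdot)_*$ in which the summands are orthogonal and carry the norms of Lemma 3. Define the estimator by
$$E^{jt,S}f=\text{the }Z^{jt}\text{-component of }P_{H^S}f.$$
It depends only on the information structure.

Now fix a problem. Let $\mathcal R$ be the space of families $(\rho^S)_{S\in\mathcal C}$ in which $\rho^S$ is a vector with entries in $H^S$, one for each row of $M^S$. Both inner products extend to $\mathcal R$ by summing over entries. By (11),
$$\langle\rho,\rho'\rangle=(\Gamma\rho,\rho')_*$$
for an operator $\Gamma$ that is self-adjoint for $(\cdot,\cdot)_*$ and has spectrum in $[1-q,1+q]$.

For admissible $u$, the entries of $L^Su$ lie in $H^S$. Therefore
$$J(u)=J_0+\|\rho(u)\|^2,\qquad\rho(u)=\big(M^SP_{H^S}\xi^S+M^SL^Su\big)_S\in\mathcal R, \tag{12}$$
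where $J_0\ge0$ does not depend on $u$.

Let $\mathcal X=\{(M^SL^Su)_S:u\text{ admissible}\}$. By (10), the admissible inputs are exactly the sums $\sum_{j,t}u^{jt}$ in which $u^{jt}$ has entries in $Z^{jt}$ and values in $\mathcal U^{jt}$. So $\mathcal X$ is the $*$-orthogonal sum of the spaces $\mathcal X^{jt}\otimes Z^{jt}$, where
$$\mathcal X^{jt}=\{(M^SL^S\nu)_{S\ni j}:\nu\in\mathcal U^{jt}\}$$
is finite-dimensional. In particular, $\mathcal X$ is closed and $J^*$ is attained by some $u^*$.

Let $\Pi$ be the $*$-orthogonal projection onto $\mathcal X$. On families with entries in $Z^{jt}$, it acts as the Euclidean projection matrix onto $\mathcal X^{jt}$, whatever the inner product on $Z^{jt}$ is. By Definition 1, if $\sigma=(\sigma^S)_{S\ni j}$ has entries in $Z^{jt}$, then
$$\big(M^SL^SK^{jt}\sigma\big)_S=-\Pi\big(M^S\sigma^S\big)_S, \tag{13}$$
where components with $j\notin S$ are zero. Summing (13) over $(j,t)$ with $\sigma^S=E^{jt,S}\xi^S$ gives
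$$e:=\rho(u_E)=(I-\Pi)\rho(0).$$

Let $e^*=\rho(u^*)$. Then $e^*-e\in\mathcal X$, and $e$ is $*$-orthogonal to $\mathcal X$. By the Cauchy–Schwarz inequality,
$$|e|_*^4=(e,e^*)_*^2\le(\Gamma^{-1}e,e)_*\,\|e^*\|^2.$$
On $[1-q,1+q]$ we have $\lambda+(1-q^2)/\lambda\le2$. Hence
$$\|e\|^2+(1-q^2)(\Gamma^{-1}e,e)_*\le2|e|_*^2,$$
and the arithmetic–geometric mean inequality gives
$$(1-q^2)\,\|e\|^2\,(\Gamma^{-1}e,e)_*\le|e|_*^4.$$
The two bounds on $|e|_*^4$ yield $\|e\|^2\le\|e^*\|^2/(1-q^2)=D\|e^*\|^2$. By (12), $J(u_E)\le DJ^*$. ∎

### 5.2 Refinement: Theorem 3

Define $F^{jt}f\in Z^{jt}$ by requiring $(F^{jt}f,z)_*=\langle f,z\rangle$ for all $z\in Z^{jt}$. For $j\in S$ we have $F^{jt}=F^{jt}P_{H^S}$. Also, the $Z^{jt}$-component of $\Gamma\rho$ is $(F^{jt}\rho^S)_{S\ni j}$. By (13), the update (6) therefore gives
$$\rho(u^{(k+1)})=\rho(u^{(k)})-\Pi\Gamma\rho(u^{(k)}).$$

Optimality of $u^*$ means that $e^*\perp\mathcal X$ in the original inner product. Equivalently, $\Pi\Gamma e^*=0$. The errors $h_k=\rho(u^{(k)})-e^*\in\mathcal X$ thus satisfy
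$$h_{k+1}=(I-\Gamma_0)h_k,\qquad J(u^{(k)})-J^*=\|h_k\|^2,$$
where $\Gamma_0$ is the restriction of $\Pi\Gamma$ to $\mathcal X$. This operator is $*$-self-adjoint with spectrum in $[1-q,1+q]$. Hence
$$\|h_{k+1}\|^2=\big(\Gamma_0(I-\Gamma_0)^2h_k,h_k\big)_*\le q^2\|h_k\|^2.$$
The theorem follows from $q^2=1-1/D$ and $\|h_0\|^2\le(D-1)J^*$. ∎

### 5.3 Lower bounds: Theorem 2(b) and (c)

For a node $j$, let $S=\mathcal V$ under (A) and $S=j^\uparrow$ under (B). This scope contains both $j$ and the ancestral set $\Lambda^j$.

**Lemma 4.** *Let $E$ have finite price $p$. Let $f\in H^j_t$, and let $\Lambda\subseteq\Lambda^j$ be ancestral. Then*
$$\operatorname{dist}\Big(f,\sum_{l\in\Lambda\cap j^\uparrow}H^l_t\Big)^2\le p\,\operatorname{dist}\Big(f,\sum_{l\in\Lambda}H^l_T\Big)^2.$$

**Proof.** We use one plant and three costs. All inputs are scalar. Node $j$ has one state coordinate that is constantly equal to $f$ and, if $t<T$, another that records $u^j_t$. There are no other states. The costs are terminal costs with scope $S$:
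$$J_1=\|u^j_t-f\|^2,\qquad J_2=\Big\|u^j_t+\sum_{l\in\Lambda}u^l_T-f\Big\|^2,\qquad J_3=\Big\|\sum_{l\in\Lambda}u^l_T-f\Big\|^2.$$

Put $I_1=j^\uparrow\times\{0,\dots,t\}$, $I_3=\Lambda\times\{0,\dots,T\}$ and $I_2=I_1\cup I_3$. For a set $I$ of pairs, write $f_I=\sum_{(l,\tau)\in I}E^{l\tau,S}f$.

An input in $\mathcal U^{l\tau}$ can affect the control expression in $J_k$ exactly when $(l,\tau)\in I_k$. In that case the gain $K^{l\tau}$ makes its contribution to this expression equal to $E^{l\tau,S}f$. So the certainty-equivalent controller for $J_k$ has cost $\|f_{I_k}-f\|^2$.

Both $J_1$ and $J_2$ have optimum zero, attained by $u^j_t=f$. Since the price is finite, $f_{I_1}=f_{I_2}=f$. Consequently
$$f_{I_3}=f_{I_2}-f_{I_1}+f_{I_1\cap I_3}=f_{I_1\cap I_3}\in\sum_{l\in\Lambda\cap j^\uparrow}H^l_t.$$
The claim now follows from the price inequality for $J_3$. ∎

**Proof of (b).** Take $\Lambda=\Lambda^j$ and a unit vector $f\in N^j_t$. Then $\Lambda\cap j^\uparrow=j^{\upuparrows}$, and Lemma 4 reads $1\le p\,(1-\|P_{V^j}f\|^2)$. Take the supremum over $f$ and $t$. ∎

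**Proof of (c).** The upper bound follows from (a). For the lower bound, choose a maximizing path that starts at a root, and relabel its nodes $1,\dots,m$. Put $\kappa=\prod_{k\le m}(1-d_k^2)$. The case $\kappa=1$ is trivial, so assume $\kappa<1$.

Let $f_2,\dots,f_{m+1}$ be independent unit Gaussians, and set
$$f=\sum_{k=2}^md_k\prod_{l<k}(1-d_l^2)^{1/2}f_k,\qquad g=f+\sqrt\kappa\,f_{m+1}.$$
Then $\|f\|^2=1-\kappa$ and $\|g\|=1$. Let path node $k\ge2$ measure $f_k$ at time 0, and let node 1 measure $g$ at time 1. There are no other measurements. Every ancestral set that has a measurement contains node 1, so the independence required in (B) holds.

Node 1 has no leakage. Nodes off the path have $N^j_t=\{0\}$, so they have none either. For a path node $k\ge2$, only $t=0$ contributes. Given $f_2,\dots,f_{k-1}$, the pair $(f_k,g)$ is Gaussian with correlation $d_k$. The maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation [23]. Hence $\delta_k=d_k$.

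Apply Lemma 4 with $j=m$, $t=0$ and $\Lambda=\{1\}$. We have $H^1_0=\{0\}$ and $\mathbb E(f\mid g)=(1-\kappa)g$. The lemma gives
$$1-\kappa\le p\,\kappa(1-\kappa),$$
so $p\ge1/\kappa$. On a chain the sets $\Lambda^j$ are the same under (A) and (B), and the argument applies to both. ∎

*Remark.* These lower bounds do not depend on allowing singular input weights. If $\varepsilon\|u\|^2$ is added to the costs in Lemma 4, then as $\varepsilon\to0$ the gains converge to those of Definition 1 and the optimal costs converge as well.

### 5.4 Exact certainty equivalence: Theorem 1 and Corollary 1

**Proof of Theorem 1.** Suppose every $\delta_j=0$. Then $q=0$, so by (11) the spaces $Z^{jt}$ within a scope are orthogonal. The estimator of Section 5.1 becomes $E^{jt,S}=P_{Z^{jt}}$. By (10) it satisfies (4), so it is the conditional-mean estimator. Its price is $D=1$.

Now suppose $\delta_j>0$. Then there are a time $t$, a node $l\in\Lambda^j$ and $g\in H^l_T$ with $P_{N^j_t}g\ne0$. Use the plant of Lemma 4 with $g$ in place of $f$, and take the cost
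$$\|u^j_t+u^l_T-g\|^2+\|u^j_t\|^2,$$
together with unit weights on all other inputs. The choice $u^l_T=g$, with all other inputs zero, shows that $J^*=0$.

Only the revisions $E^{m\tau}g$ with $m\in j^\uparrow$ and $\tau\le t$ can contribute to $u^j_t$ in (3). If $m\in l^\uparrow$, the response to such a revision uses $u^l_T$ alone. Otherwise it adds half the revision to $u^j_t$. By (4),
$$2u^j_t=\mathbb E(g\mid\mathcal F^j_t)-\sum_{m\in j^\uparrow\cap l^\uparrow}\sum_{\tau\le t}E^{m\tau}g.$$
Since $l\notin j^\downarrow$, the double sum lies in $\bar H^j_t$. Hence $2P_{N^j_t}u^j_t=P_{N^j_t}g\ne0$, and the cost is positive. The last assertion of the theorem follows from Theorem 2(b). ∎

*Remark.* One could try the feedback law (5), which uses conditional means of the controlled state, even when there is leakage. The same example defeats it. No input affects the state before time $t$, so (5) produces the same $u^j_t$.

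**Proof of Corollary 1.** Let $u^{j\tau}$ be the $(j,\tau)$ term of (3), and let $x$ be the resulting state. Within each scope the spaces $Z^{j\tau}$ are orthogonal. So on $R^j$, the process $P_{Z^{j\tau}}x$ is the state trajectory driven by the input $u^{j\tau}$ and the disturbance $P_{Z^{j\tau}}w$.

This disturbance vanishes from time $\tau$ on, because $Z^{j\tau}\subseteq H^j_\tau$. By Definition 1, $u^{j\tau}$ is therefore the optimal regulator input from time $\tau$ on. That is, its entries in $j^\downarrow$ at time $t\ge\tau$ equal $\Phi^j_tP_{Z^{j\tau}}x^{R^j}_t$.

By (4), $\sum_{\tau\le t}P_{Z^{j\tau}}x_t=\zeta^j_t$. Summing over $\tau\le t$ and $j\in i^\uparrow$ gives (5). ∎

## 6 Concluding remarks

The concluding section of [1] asks how measurement type, topology, noise correlation and cost coupling combine to produce simple controllers. For certainty equivalence under (A) or (B), the leakages decide among three cases.

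- If all leakages vanish, conditional means and deterministic gains are optimal for every problem.
- If all are below one but some are positive, conditional means have infinite price, while a suitable estimator has price at most $D$.
- If some leakage equals one, no estimator has finite price.

Two points remain open. First, for a fixed information structure on a deep graph we have only located $p^*$ between $\max_j(1-\delta_j^2)^{-1}$ and $D$. Second, the estimators are constructed as Hilbert-space operators, and we make no claim that they have finite-dimensional recursive realizations.

## Appendix: Proof of Proposition 1

Let $f\in N^j_t$, and write $f=f'+f''$ with $f''=\mathbb E(f\mid\mathcal G_t)$. For a parent $p$ of $j$, the measurements of $p^\uparrow$ are independent of those of $j^{\upuparrows}\setminus p^\uparrow$. Therefore
$$\mathbb E(f''\mid\mathcal F^p_T)=\mathbb E(f''\mid\mathcal F^p_t)=\mathbb E(f\mid\mathcal F^p_t)=0.$$
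Hence $f''\perp V^j$. Since $\|f'\|\le\|f\|$, it suffices to show that
$$|\mathbb Ef'g|\le\sqrt{1-\beta}\,\|f'\|\,\|g\|$$
for every square-integrable, $\mathcal G_T$-measurable $g$. For $t=T$ the left side is zero, so let $t<T$.

*(i)* Let $\chi$ be the uncontrolled state of $j^{\upuparrows}$ at time $t+1$. The variable $g$ is a function of $\eta^{j^{\upuparrows}}_{0:t}$, of $\chi$, and of noise that is independent of $(\mathcal F^j_t,\chi)$. We may therefore replace $g$ by $\mathbb E(g\mid\mathcal G_t,\chi)$.

Given $\mathcal G_t$, the vectors $\chi$ and $\eta^j_{0:t}$ are jointly Gaussian. The covariance hypothesis says that their squared canonical correlations are at most $1-\beta$. Since $\mathbb E(f'\mid\mathcal G_t)=0$, the bound follows by applying the maximal correlation theorem [23] conditionally on $\mathcal G_t$ and then using the Cauchy–Schwarz inequality.

*(ii)* Let $\Omega_t$ be the given event. It is independent of $\mathcal F^j_t$, so $f'$ has conditional mean zero given $\Omega_t$ and $\mathcal G_t$. Under the same conditioning, $f'$ and $g$ are independent. Thus $\mathbb E(f'g\mathbf 1_{\Omega_t})=0$, and
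$$|\mathbb Ef'g|\le\|f'\mathbf 1_{\Omega_t^c}\|\,\|g\|=\sqrt{1-\beta}\,\|f'\|\,\|g\|.\qquad∎$$
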